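\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts}
\def\E{{\rm E}}
\def\Var{{\rm Var}}
\def\eps{\varepsilon}
\def\bu{{\bf u}}
\newenvironment{proof}{\par\noindent{\bf Proof.}}{\par\medskip}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{remark}{\bf Remark}

\begin{document}

\title{Minimax estimation of the entropy over all ranked and two-phase sampling designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ranked set sampling screens $N$ units on cheap auxiliary variables in order to choose $n$ of them for a costly measurement. We determine how accurately the entropy can be estimated by any design with these resources, sequential designs included. For H\"older densities bounded away from zero, the minimax rate is found for every smoothness, all dimensions and all $n\le N$, up to logarithmic factors. When $N$ is a power of $n$, the bounds match up to constants outside a few critical cases. Balanced and multistage ranked set sampling never improve on the rate of simple random sampling. A design that measures clusters of similar units does, and with enough screening it removes the auxiliary variables from the curse of dimensionality. The rate has up to six regimes, and in two of them the Shannon entropy is polynomially harder to estimate than the integrated squared density. The same rate is minimax for the mutual information and the Kullback-Leibler divergence.
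\end{abstract}

\section{Introduction}

A unit in an ecological or medical study often carries two kinds of variables. Auxiliary variables $X$, such as body circumferences, are cheap to record or to rank. The variable of interest $Y$, such as the percentage of body fat, is costly. Ranked set sampling (RSS), due to McIntyre (1952) and adapted to auxiliary variables by Stokes (1977), inspects many units and measures few. Its multistage version (MRSS; Al-Saleh and Al-Omari, 2002), with set size $k$ and $r$ stages, screens $N=nk^r$ units in order to measure $n$.

These schemes are particular ways of spending two resources. We call any procedure of the following form an {\em $(n,N)$ design}.
\begin{enumerate}
\item Draw $N$ independent units from the population and observe their values of $X$.
\item Choose a unit and measure its $Y$, or stop. The decision may depend on everything observed so far and on independent randomization.
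\item Repeat step 2, subject to the expected number of measured units being at most $n$.
\end{enumerate}
The class contains RSS and MRSS, balanced or not, whenever the ranking is based on $X$ and on independent ranking errors. It also contains the two-phase designs which go back to Neyman (1938). The theory of optimal two-phase designs seeks the smallest asymptotic variance for a parameter that is already estimable at the rate $n^{-1/2}$; see Tao et al. (2020).

The entropy need not be such a parameter. Joe (1989) analysed its kernel estimator under simple random sampling (SRS). For smooth integral functionals of a $d$-variate density of smoothness $s$, the benchmark in SRS is the rate
\begin{equation}\label{srs}
n^{-1/2}+n^{-4s/(4s+d)};
\end{equation}
see Bickel and Ritov (1988), Birg\'e and Massart (1995), Kerkyacharian and Picard (1996), Laurent (1996) and Robins et al. (2008). Berrett et al. (2019) constructed efficient nearest neighbour estimators of the entropy, and Han et al. (2020) treated densities that may vanish.

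Amini and Mahdizadeh (2015) carried Joe's estimator over to RSS and MRSS. They found gains in relative efficiency in dimensions one and two, and used the estimator to assess the mutual information between body fat and groups of auxiliary variables. Their work raises the question of how much screening can contribute to entropy estimation, and whether ranked sets are the right way to use it.

In this paper we answer both parts. Let $X$ have dimension $p$, let $Y$ have dimension $q$, and put $d=p+q$. Up to logarithmic factors, which we remove outside some critical cases, the minimax root mean square error over all $(n,N)$ designs and all estimators is
\begin{equation}\label{rate}
\eps(n,N)=\max\left\{n^{-1/2},\ n^{-\frac{4s}{4s+q}},\ N^{-\frac{4s}{4s+d}},\ \eps_2,\ \eps_3\right\},
\end{equation}
where
\[
\eps_2=\min\left\{n^{-\frac{2s}{4s+q}},\,(nN)^{-\frac{2s}{4s+d}}\right\},\qquad
\eps_3=\min\left\{n^{-\frac{3s}{6s+2q}},\,(nN^2)^{-\frac{3s}{6s+2d}}\right\}.
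\]
For $N=n$ this is the order of \eqref{srs}. For large $N$ it does not involve $p$. Balanced RSS and MRSS, on the other hand, cannot beat \eqref{srs} for any $k$ and $r$. They spread the measured units over the population, whereas the fine structure of a density is revealed by units that lie close together.

Several ideas are borrowed. The expansion around a pilot estimate and the multiscale truncation of its terms come from Birg\'e and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2008). Our estimators of these terms are incomplete U-statistics (Blom, 1976), and effort is shared between scales as in multilevel Monte Carlo (Giles, 2008). Labelling nearby pairs from an unlabelled pool was used by Balcan et al. (2012) to test properties of classifiers. The lower bound uses priors with matching moments, as in Lepski et al. (1999). The rate \eqref{rate}, the design attaining it and the lower bound for sequential designs are, to our knowledge, new.

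Section 2 constructs the design and the estimator, establishes their optimality and compares them with RSS. Section 3 treats the mutual information and the Kullback-Leibler divergence. Section 4 works out two examples. The main proofs are in the Appendix.

\section{The proposed estimator}

Let $Z=(X,Y)$ have density $f$ on $[0,1]^p\times[0,1]^q$, where $p,q\ge1$. Fix $s>0$ and $L>1$, and put $s_0=\lceil s\rceil-1$. Let ${\cal F}$ be the class of densities satisfying
\begin{description}
\item (C1) $f\ge 1/L$;
\item (C2) $f$ and its partial derivatives of order at most $s_0$ are bounded by $L$, and those of order $s_0$ are H\"older continuous with exponent $s-s_0$ and constant $L$.
\end{description}
With $H(f)=-\int f\log f$ and $2\le n\le N$, define
\[
{\cal R}(n,N)=\inf\,\sup_{f\in{\cal F}}\left\{\E_f\big(\hat H-H(f)\big)^2\right\}^{1/2},
\]
the infimum being over all $(n,N)$ designs and all estimators $\hat H$. Positive constants $c,C$ depend only on $p,q,s,L$ and may change from line to line. Distances are in the maximum norm, and $\wedge,\vee$ denote minimum and maximum.

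We first describe a procedure that screens a Poisson number of units and may overspend both resources. The proof of Theorem \ref{t1} turns it into an $(n,N)$ design.

Put $s'=s\wedge1$ and $J=\lceil d/s'\rceil$. Measure a simple random sample of size $n$. Let $\hat f$ be its histogram with $\lceil n^{1/(2s'+2d)}\rceil$ equal bins per axis, truncated to $[1/L,L]$. Expanding $-t\log t$ around $t=\hat f(z)$ gives
\begin{equation}\label{taylor}
H(f)=\sum_{\ell=0}^{J}\int a_\ell f^\ell+O\left(\int|\hat f-f|^{J+1}\right),
\end{equation}
where the functions $a_\ell$ are determined by $\hat f$ and bounded by $C$. The term $\ell=0$ is known. The term $\ell=1$ is estimated by the mean of $a_1$ over a second simple random sample of size $n$. It remains to estimate quantities of the form
\[
\theta=\int a\,f_1\cdots f_\ell,\qquad |a|\le C,\quad f_1,\ldots,f_\ell\in{\cal F},\quad \ell\ge2.
\]
Distinct densities are needed only in Section 3.2. We take independent {\em pools} $\Pi_1,\ldots,\Pi_\ell$ of screened units, where $\Pi_i$ is a Poisson process with intensity $Nf_i$.

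For $j\ge1$, let $P_j$ be the orthogonal projection onto the functions that are polynomials of degree at most $s_0$ on each dyadic cube of side $2^{-j}$ in $[0,1]^d$. Put $P_0=0$ and $\Delta_j=P_{j+1}-P_j$. Since $\|f-P_jf\|_\infty\le C2^{-js}$ on ${\cal F}$, the series
\[
\theta=\sum_{j_1,\ldots,j_\ell\ge0}\int a\prod_{i=1}^\ell\Delta_{j_i}f_i
\]
converges absolutely. In each term, call {\em leading} the first position at which the largest index occurs. Fix the leading position and the other $\ell-1$ indices, whose maximum is $j$, say. Summing over the leading index produces ${\rm Id}-P_j$ or ${\rm Id}-P_{j+1}$ in that position. After reordering the factors, together with their pools, we get
\begin{equation}\label{terms}
\theta=\sum_\tau\theta_\tau,\qquad \theta_\tau=\int a\prod_{i=1}^\ell Q_if_i .
\end{equation}
Each term $\tau$ has a vector $\bu$ of resolutions $u_1=u_2\ge u_3\ge\cdots\ge u_\ell\ge1$. Here $Q_1$ is the leading operator, and for $i\ge2$ we have $Q_i=\Delta_j$ with $2^j=u_i$. A given $\bu$ occurs at most $\ell!$ times. The operators have three standard properties.
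\begin{description}
\item (Q1) $Q_i$ is self-adjoint, has norm at most $C$ on $L^\infty$, and acts separately on each dyadic cube of side $1/u_i$.
\item (Q2) For $i\ge2$, $Q_i$ has a kernel with $|Q_i(z,z')|\le Cu_i^d$.
\item (Q3) $\|Q_if\|_\infty\le Cu_i^{-s}$ for $f\in{\cal F}$.
\end{description}
In particular $|\theta_\tau|\le C\alpha$, where $\alpha=\alpha(\bu)=(u_1\cdots u_\ell)^{-s}$.

The design for one term depends on a number of cycles $m$ and a cluster size $b\in[1,N]$. Define
\begin{equation}\label{par}
\begin{gathered}
\omega_i=1\wedge Nu_i^{-p},\qquad \omega=\omega_2\cdots\omega_\ell,\qquad \mu=b\vee N\omega,\\
t_i=u_i^{-p}\vee(b/\mu),\qquad \lambda_i=(\omega_iu_i^p)\vee(b/t_i).
\end{gathered}
\end{equation}
Note that $t_i\le1$, $b/t_i=bu_i^p\wedge\mu$ and $\lambda_i\le N$. The sampling algorithm is as follows.
\begin{enumerate}
\item Choose $A$ uniformly among the dyadic cubes in $[0,1]^p$ whose volume $|A|$ lies in $[t_1,2^pt_1)$.
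\item For each $i$, retain the units of $\Pi_i$ independently with probability $\lambda_i/N$.
\item Call a tuple $(z_1,\ldots,z_\ell)$ of retained units, one from each pool, a {\em chain} if $x_1\in A$ and $|x_i-x_1|\le1/u_i$ for all $i$. Measure every unit that belongs to a chain.
\item Perform steps 1--3 independently $m$ times on the same pools.
\end{enumerate}
Put $a_A(x,y)=a(x,y){\bf 1}_A(x)/|A|$ and
\[
K_A(z_1,\ldots,z_\ell)=Q_1\Big[a_A\prod_{i\ge2}Q_i(\cdot,z_i)\Big](z_1),\qquad
W=\frac{\sum K_A(z_1,\ldots,z_\ell)}{\lambda_1\cdots\lambda_\ell},
\]
where the sum is over all tuples retained in one cycle. By (Q1), $K_A$ vanishes except on chains, so $W$ is observable. We estimate $\theta_\tau$ by the average $\hat\theta_\tau$ of the $m$ values of $W$.

\subsection{Characteristics of the estimator}

Let
\[
\sigma_i=\frac{u_i^{2s}}{\lambda_it_i},\qquad \rho_i=\frac{u_i^{d+2s}}{\lambda_i},\qquad
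V=\max_{\emptyset\ne S\subseteq\{1,\ldots,\ell\}}\ \sigma_{\min S}\prod_{l\in S,\ l>\min S}\rho_l .
\]
Let $V_0$ be the same expression with every $\lambda_i$ replaced by $N$ and every $t_i$ by $1$. In the next lemma, $V_0$ accounts for the randomness of the pools and $V$ for the selection from them.

\begin{lemma}\label{l1}
\begin{description}
\item (i) $\E\hat\theta_\tau=\theta_\tau$ and $\Var\,\hat\theta_\tau\le C\alpha^2\{V_0+(1+V)/m\}$.
\item (ii) The expected number of measured units is at most $Cmb$. This remains true if chains are replaced by {\em loose chains}, defined by ${\rm dist}(x_1,A)\le1/u_1$ and $|x_i-x_1|\le3/u_i$ for all $i$.
\end{description}
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

\subsection{Choosing the cluster sizes}

Write $\eps=\eps(n,N)$, $U_j=\eps^{-1/(js)}$ and
\[
\zeta(\bu)=\min\{u_1,\ U_2/u_1,\ U_3/u_3\},
\]
with the convention $u_3=1$ if $\ell=2$. This measures the distance from $\bu$ to the three vectors that can determine the rate:
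\begin{equation}\label{three}
(1,\ldots,1),\qquad(U_2,U_2,1,\ldots,1),\qquad(U_3,U_3,U_3,1,\ldots,1).
\end{equation}
Lemma \ref{l1} calls for about $\alpha^2/\eps^2$ cycles, which leaves $n\eps^2/\alpha^2$ measurements per cycle. The next lemma shows that this is enough.

\begin{lemma}\label{l2}
Let $u_1=u_2\ge\cdots\ge u_\ell\ge1$ be real numbers with $\alpha(\bu)\ge\eps$, and let $b=n\eps^2/\alpha^2$. Then $\zeta=\zeta(\bu)\ge1$ and, with $c_0=\min\{2s,\,q/2,\,|q-4s|\}$,
\[
V\le\zeta^{-c_0},\qquad \alpha^2V_0\le\eps^2\zeta^{-c_0}.
\]
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

For a general term, put $D=1\vee(\eps/\alpha)$ and $\alpha_*=\alpha\vee\eps$. If $D=1$, let $\bu^*=\bu$. Otherwise let $u_i^*=u_i^\beta$, with $\beta\in[0,1)$ chosen so that $\alpha(\bu^*)=\eps$. Put $\zeta_*=\zeta(\bu^*)$. Fix a small constant $\eta\in(0,s]$ if $q\ne4s$, and take $\eta=0$ if $q=4s$. We discard the term if $D>\zeta_*^\eta$. Otherwise we keep it and use
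\begin{equation}\label{tune}
m=\left\lceil\zeta_*^{\eta}\,\alpha_*^2/\eps^2\right\rceil,\qquad b=\zeta_*^{-2\eta}\,n\eps^2/\alpha_*^2 .
\end{equation}
The estimator $\hat\theta$ is the sum of $\hat\theta_\tau$ over the kept terms, and $\hat H$ follows from \eqref{taylor}.

\begin{theorem}\label{t1}
\begin{description}
\item (i) If $q\ne4s$, then ${\cal R}(n,N)\le C\eps(n,N)$ for all $2\le n\le N$. If $q=4s$, this holds with an extra factor $(\log n)^C$. The design attaining the bound selects its units without using any value of $Y$.
\item (ii) If $4s+q>2$, the same bounds hold when screening reveals only the ranks of the $N$ units on each coordinate of $X$, and the value of $(X,Y)$ is seen only for measured units.
\end{description}
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

\begin{remark}\rm
If $n$ is a strict limit, run the design with budget $\delta n$ and stop it at $n$ measurements. It is interrupted with probability at most $\delta$, so the same rates hold in probability.
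\end{remark}

\subsection{Optimality among all designs}

Choose smooth functions $\psi_1,\psi_2$ with compact supports in $(0,1)^p$ and $(0,1)^q$, such that $|\psi_i|\le1$, $\int\psi_i=0$ and $\int\psi_i^3\ne0$. Put $\psi(x,y)=\psi_1(x)\psi_2(y)$. For an integer $u$, divide $[0,1]^d$ into $u^d$ equal cubes, called {\em cells}. The $u^q$ cells with a common range of $x$ form a {\em column}. Let $\psi_R$ be $\psi$ translated and dilated to the cell $R$, and let
\[
f_\xi=1+\delta\sum_R\xi_R\psi_R,\qquad \delta=c_1u^{-s},\qquad|\xi_R|\le1 .
\]
For a small constant $c_1\le1/4$, all these densities lie in ${\cal F}$. Under each of them $X$ is uniform, $Y$ is uniform and, given $X$, the cell of a unit is uniform on its column.

Draw the $\xi_R$ independently from a law $\pi_0$, or independently from a law $\pi_1$. We use two pairs of laws, indexed by $\ell=2,3$, whose moments agree up to order $\ell-1$. For $\ell=2$, $\pi_0$ is the point mass at $0$ and $\pi_1$ is uniform on $\{-1,1\}$. For $\ell=3$, $\pi_0$ gives mass $1/3$ to $1$ and mass $2/3$ to $-1/2$, and $\pi_1$ is its reflection about $0$. Let $\mathbb P_0,\mathbb P_1$ be the resulting laws of everything observed by a design. Let $T_R$ be the final number of measured units in $R$, and put
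\[
M_j=\E_{\mathbb P_0}\sum_R\binom{T_R}{j}.
\]

\begin{lemma}\label{l3}
For every design, sequential or not, and for $\ell=2,3$:
\begin{description}
\item (i) $KL(\mathbb P_0,\mathbb P_1)\le C\delta^{2\ell}(M_\ell+M_{2\ell-1})$;
\item (ii) if the design never measures more than $h$ units in one column, then $M_{j+1}\le hu^{-q}M_j$ for all $j\ge1$.
\end{description}
\end{lemma}
\begin{proof} See the Appendix. \end{proof}

Thus a design can distinguish the two laws only through pairs or triples that share a cell. It can choose the column of its next unit, but it cannot choose the cell. The cost of producing pairs gives $\eps_2$, and the cost of producing triples gives $\eps_3$.

\begin{theorem}\label{t2}
\begin{description}
\item (i) For all $2\le n\le N$,
\[
{\cal R}(n,N)\ge c\max\left\{n^{-1/2},\ n^{-\frac{4s}{4s+q}},\ N^{-\frac{4s}{4s+d}},\
\frac{\eps_2}{(\log n)^{2s/q}},\ \frac{\eps_3}{(\log n)^{3s/q}}\right\}.
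\]
\item (ii) Let $N=\lfloor n^\nu\rfloor$, where $\nu\ge1$ differs from $p/(4s+q)$ and $p/(6s+2q)$. Then ${\cal R}(n,N)\ge c_\nu\,\eps(n,N)$. If also $q\ne4s$, then
\[
{\cal R}(n,N)\asymp\eps(n,N).
\]
\end{description}
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

In particular, sequential selection gains at most a logarithmic factor. We have not determined the exact logarithmic factors at the two exceptional values of $\nu$ or at $q=4s$.

\begin{remark}\label{quad}\rm
For $\ell=2$, the proofs of Lemma \ref{l2} and Theorem \ref{t1} do not use $\eps\ge\eps_3$. Hence $\int f^2$, and with it the R\'enyi entropy of order two, can be estimated at the rate \eqref{rate} with $\eps_3$ deleted. Where $\eps_3$ dominates, the Shannon entropy is therefore harder to estimate. There is no such difference in SRS.
\end{remark}

\subsection{The relative efficiency}

Call a design {\em consistent} if it measures exactly $n$ units and, for every $f\in{\cal F}$, these are independent and the average of their densities is $f$. Balanced RSS and MRSS are consistent. This is the condition under which Amini and Mahdizadeh (2015) work.

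\begin{theorem}\label{t3}
For every consistent $(n,N)$ design and every estimator, including those that use all $N$ auxiliary values,
\[
\sup_{f\in{\cal F}}\E_f\big(\hat H-H(f)\big)^2\ge c\left(n^{-1}+n^{-8s/(4s+d)}\right).
\]
\end{theorem}
\begin{proof} See the Appendix. \end{proof}

Suppose that $d>4s$ and $N=\lfloor n^\nu\rfloor$ with $\nu>1$. Every term in \eqref{rate} is then polynomially smaller than $n^{-4s/(4s+d)}$. In terms of maximum mean square error, the efficiency of the proposed procedure relative to SRS, balanced RSS or balanced MRSS therefore grows as a power of $n$. Substitution in Theorems \ref{t1} and \ref{t2}(i) shows how far the gain goes.

\begin{corollary}\label{c1}
\begin{description}
\item (i) If $q<4s$, then ${\cal R}(n,N)=O(n^{-1/2})$ if and only if $n^{d/(4s)}=O(N)$.
\item (ii) If $q>4s$ and $N\ge n^{1+2p/(4s+q)}$, then ${\cal R}(n,N)\asymp n^{-4s/(4s+q)}$.
\end{description}
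\end{corollary}

For a scalar $Y$, polynomial screening thus lowers the smoothness needed for root-$n$ estimation from $s\ge(p+1)/4$ to $s>1/4$, whatever the number of auxiliary variables. By Theorem \ref{t1}(ii), their ranks suffice.

\section{Applications}

\subsection{Application to estimation of the mutual information}

Let $I(X,Y)=H(f_X)+H(f_Y)-H(f)$, where $f_X$ and $f_Y$ are the marginal densities.

\begin{corollary}
Theorems \ref{t1}--\ref{t3} and Corollary \ref{c1} hold with $I(X,Y)$ in place of $H(f)$.
\end{corollary}
\begin{proof}
Replace $Y$, or $X$, by an independent simulated uniform vector. The new unit has a density in ${\cal F}$, with entropy $H(f_X)$ or $H(f_Y)$ respectively. Each of the three entropies can therefore be estimated by Theorem \ref{t1} with a third of the resources. All lower bounds are proved on densities $f_\xi$, whose marginals are uniform. For these $I(X,Y)=-H(f_\xi)$. \hfill$\Box$
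\end{proof}

\subsection{Application to estimation of the Kullback-Leibler divergence}

Amini and Mahdizadeh (2015) also proposed an RSS estimator of $KL(f,g)=\int f\log(f/g)$, and left its properties open. We do not analyse that estimator, but we can determine the best rate available to any estimator. Suppose that $N$ units are screened from each of two populations with densities $f,g\in{\cal F}$, and that the total measurement budget is $n$.

\begin{corollary}
Theorems \ref{t1} and \ref{t2} and Corollary \ref{c1} hold for $KL(f,g)$, with the supremum taken over $f,g\in{\cal F}$.
\end{corollary}
\begin{proof}
We have $KL(f,g)=-H(f)-\int f\log g$. Expand $\log g$ to degree $J$ around a pilot estimate $\hat g$, as in \eqref{taylor}. This reduces the last integral to terms $\int a\,fg^{j}$ with $0\le j\le J$, and a remainder with mean square at most $C/n$. The term $j=0$ is estimated by a sample mean. The others have the form $\theta$, which the proof of Theorem \ref{t1} covers. For the lower bound, fix $g\equiv1$. The second population can then be simulated, and $KL(f,g)=-H(f)$. \hfill$\Box$
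\end{proof}

\section{Numerical examples}

The following are exact evaluations of \eqref{rate}. Our constants are not optimized and the design uses $s$ and $L$, so we make no claim about small samples.

The body fat data considered by Amini and Mahdizadeh (2015) have one costly variable and three auxiliary ones. For these dimensions and $s=1/2$, we have $\eps(n,N)=(nN)^{-1/6}$ when $n\le N\le n^2$. No consistent design does better than $n^{-1/3}$. Given the $N=nk^r\le n^2$ units that MRSS would screen, the proposed procedure has relative efficiency at least $c\,k^{r/3}$.

With many auxiliary variables, all six regimes appear. Table \ref{tab} shows the case $s=q=1$, $p=19$. In the first regime, measuring $n$ well chosen units gives the same rate as measuring all $N$. There are then two plateaus on which further screening does not improve the exponent. For $9/4<\nu<77/30$, Remark \ref{quad} gives the strictly larger exponent $\min\{\nu/6,2/5\}$ for $\int f^2$.

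\begin{table}[ht]
\centering
\caption{The exponent $e(\nu)$ in ${\cal R}(n,\lfloor n^\nu\rfloor)=n^{-e(\nu)+o(1)}$, for $s=q=1$ and $p=19$. For consistent designs the exponent is at most $1/6$.}\label{tab}
\begin{tabular}{c c l}
\hline\hline
Range of $\nu$ & $e(\nu)$ & Limiting factor\\
\hline
$[1,\,9/4]$ & $\nu/6$ & number of screened units\\
$[9/4,\,19/8]$ & $3/8$ & triples in sparsely occupied columns\\
$[19/8,\,77/30]$ & $3(1+2\nu)/46$ & triples in crowded columns\\
$[77/30,\,19/5]$ & $2/5$ & pairs in sparsely occupied columns\\
$[19/5,\,5]$ & $(1+\nu)/12$ & pairs in crowded columns\\
$[5,\,\infty)$ & $1/2$ & number of measured units\\
\hline\hline
\end{tabular}
\end{table}

\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{l1}.}
(i) Condition on $A$. The retained units form independent Poisson processes with intensities $\lambda_if_i$. Hence $\E(W\mid A)=\int a_A\prod_iQ_if_i$, which is at most $C\alpha$ in absolute value. Since $\E a_A=a$, the estimator is unbiased.

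Write each process as its mean plus a centred process, and expand $W$. The resulting terms are orthogonal, so
\[
\Var(W\mid A)=\sum_{S\ne\emptyset}\ \int K_S^2\ \prod_{i\in S}\frac{f_i(z_i)}{\lambda_i}\,{\rm d}z_i ,
\]
where $K_S$ is $K_A$ integrated against $f_l(z_l)\,{\rm d}z_l$ for all $l\notin S$. Let $i=\min S$, $S'=S\setminus\{i\}$ and $G_S=\prod_{l\notin S}Q_lf_l$. By self-adjointness,
\[
K_S=Q_i\Big[a_A\,G_S\prod_{l\in S'}Q_l(\cdot,z_l)\Big](z_i).
\]
Let $A_i$ be the smallest dyadic cube that contains $A$ and has side at least $1/u_i$. Then $t_i\le|A_i|\le2^pt_i$. By (Q1), $K_S$ vanishes unless $x_i\in A_i$ and each $z_l$, $l\in S'$, lies in the dyadic cube of side $1/u_l$ containing $z_i$. This set has volume $|A_i|\prod_{l\in S'}u_l^{-d}$. On it,
\[
|K_S|\le C\|G_S\|_\infty\,|A_i|^{-1}\prod_{l\in S'}u_l^d .
\]
If $A_i=A$, this follows from (Q1) and (Q2). Otherwise $i\ge3$. We then use the kernel bound for $Q_i$, together with the fact that $|a_A|$ has integral at most $Cu_i^{-q}$ over any cube of side $1/u_i$.

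By (Q3), the term of the variance indexed by $S$ is therefore at most
\[
C\Big(\prod_{l\notin S}u_l^{-2s}\Big)\frac{1}{\lambda_it_i}\prod_{l\in S'}\frac{u_l^d}{\lambda_l}
=C\alpha^2\sigma_i\prod_{l\in S'}\rho_l .
\]
Thus $\E W^2\le C\alpha^2(1+V)$.

Given the pools, including all their values of $Y$, the cycles are independent and identically distributed. Their conditional mean $W_0$ is the statistic $W$ formed with $A=[0,1]^p$ and all $\lambda_i=N$. The computation above gives $\Var\,W_0\le C\alpha^2V_0$. Finally, $\Var\,\hat\theta_\tau\le\Var\,W_0+\E W^2/m$.

(ii) Fix one cycle and count the units of $\Pi_i$ in loose chains. They lie within distance $4/u_i$ of $A$, in a region of volume at most $Ct_i$. If $\lambda_it_i\le b$, their expected number is at most $Cb$.

Otherwise $\lambda_i=\omega_iu_i^p\le u_i^p$, so $t_i>u_i^{-p}$. Hence $t_1=t_i=b/\mu\le b/(N\omega)$. The expected number of units of $\Pi_1$ within $1/u_1$ of $A$ is at most $CNt_1$. Fix such a unit $z_1$. For $l\ge2$, the pool $\Pi_l$ has a unit within $3/u_l$ of $x_1$ with probability at most $C\omega_l$. If $i\ge2$, the expected number of retained units of $\Pi_i$ within $3/u_i$ of $x_1$ is at most $C\lambda_iu_i^{-p}=C\omega_i$. The pools are independent, so for $i=1$ and for $i\ge2$ alike the expected count is at most $CNt_1\omega\le Cb$. \hfill$\Box$

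\bigskip
\noindent{\bf Proof of Lemma \ref{l2}.}
Put $B=n\eps^2$ and $\kappa(y)=y^q\wedge(y^d/N)$. For $j=2,3$, the number $\eps_j$ is the solution $x$ of
\begin{equation}\label{root}
nx^2=\kappa\big(x^{-1/(js)}\big)^{j-1}.
\end{equation}
Consequently, \eqref{rate} gives
\begin{gather}
B\ge y^{q-4s}\quad\mbox{for all }1\le y\le U_4,\label{a1}\\
N\ge U_4^{d+4s},\label{a2}\\
B\ge\kappa(U_2),\qquad B\ge\kappa(U_3)^2.\label{a3}
\end{gather}
Write $u=u_1=u_2$ and $v=u_3$. The hypothesis says that $u_1\cdots u_\ell\le U_1$. It implies $u\le U_2$, $v\le U_3$, $\zeta\ge1$, $1\le b\le n$ and
\begin{equation}\label{geo}
v\le(U_2/u)^2,\qquad uv\le(U_1v)^{1/2}\le U_3^2\zeta^{-1/2},\qquad b\ge Bu^{4s}v^{2s}.
\end{equation}
Hence each of the numbers
\begin{equation}\label{small}
u^{-2s},\qquad(u/U_2)^q,\qquad(uv/U_3^2)^q
\end{equation}
is at most $\zeta^{-c_0}$.

{\em Step 1: reduction to three factors.} Let $i\ge4$. Then $u_i\le U_4$, $uu_i\le U_4^2$ and $uvu_i\le U_4^3$. By \eqref{a2}, $\omega_i=1$ for all such $i$, and
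\[
\mu\ge N\omega=\min\{N,\ N^2u^{-p},\ N^3(uv)^{-p}\}\ge u_i^{d+4s}.
\]
By \eqref{a1}, also $bu_i^p\ge Bu_i^{8s+p}\ge u_i^{d+4s}$. Thus $\lambda_i\ge u_i^{d+4s}$ and $\rho_i\le1$.

For every $i$ we have $\lambda_it_i\ge b$, so $\sigma_i\le u^{-2s}$. Further, $\sigma_2=\sigma_1$. Also $\rho_3\le\rho_2$, because $\lambda_iu_i^{-p}$ is a nonincreasing function of $u_i$. To bound $V$, it remains to bound $\sigma_1\rho_2$ and, when $\ell\ge3$, $\sigma_1\rho_2\rho_3$.

{\em Step 2: the case $N\ge bu^p$.} Here $\omega=1$, $\mu=N$, $t_i=u_i^{-p}$ and $\lambda_i=bu_i^p$. Therefore
\[
\sigma_1\rho_2=u^{q+4s}/b^2\le u^{q-4s}/B^2\le\zeta^{-|q-4s|},
\]
by \eqref{a1} with $y=1$ if $q\le4s$, and with $y=U_4$ if $q>4s$. By \eqref{a1} with $y=(uv)^{1/3}$,
\[
\sigma_1\rho_2\rho_3=u^{q+4s}v^{q+2s}/b^3\le u^{-4s}(uv)^{q-4s}/B^3\le u^{-4s}.
\]

{\em Step 3: the case $N<bu^p$.} Here $t_1=b/\mu$. Also $\lambda_1=N$: this is clear if $N\le u^p$, and otherwise $\omega=1$ and $b/t_1=\mu=N$. Since $\omega_2u^d/N=\kappa(u)\le(u/U_2)^q\kappa(U_2)$, we get from \eqref{a2}--\eqref{geo} that
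\begin{equation}\label{pair}
\sigma_1\rho_2=\frac{\mu u^{d+4s}}{bN^2}\le\max\left\{\frac{u^{d+4s}}{N^2},\frac{\kappa(u)}{B}\right\}\le(u/U_2)^q .
\end{equation}
For the triple product, at least one of the following applies.

(a) $\mu\ge bv^p$. Then $\lambda_3\ge bv^p$. By \eqref{a1} with $y=v^{1/2}$, we have $\rho_3\le v^q/(Bu^{4s})\le v^{q/2}u^{-2s}$. By \eqref{geo} and \eqref{pair}, $\sigma_1\rho_2\le v^{-q/2}$. So the product is at most $u^{-2s}$.

(b) $\mu<bv^p$ and $N\ge U_3^p$. Then $\lambda_3\ge\mu$, and \eqref{a3} gives $B\ge U_3^{2d}/N^2$. Hence
\[
\sigma_1\rho_2\rho_3\le\frac{u^{d+4s}v^{d+2s}}{bN^2}\le\frac{(uv)^d}{BN^2}\le(uv/U_3^2)^d .
\]

(c) $N<U_3^p$. Then \eqref{a3} gives $B\ge U_3^{2q}$. Also \eqref{a2} forces $p/3>(d+4s)/4$, so $p>3q$. We use $\rho_3\le v^{q+2s}/\omega_3$. If $\mu=N\omega$, then
\[
\sigma_1\rho_2\rho_3\le\kappa(u)u^{4s}v^{q+2s}/b\le(uv)^q/B\le(uv/U_3^2)^q .
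\]
If $\mu=b$, then by \eqref{a2} and \eqref{geo},
\[
\sigma_1\rho_2\rho_3\le\frac{u^{d+4s}}{N^2}\max\left\{v^{q+2s},\frac{v^{d+2s}}{N}\right\}
\le\max\left\{(u/U_2)^{p-q},\ (uv/U_3^2)^{d+4s}\right\}.
\]
Comparison with \eqref{small} now proves $V\le\zeta^{-c_0}$ in all cases.

{\em Step 4: the bound for $V_0$.} For $i\ge4$, \eqref{a2} gives $u_i^{d+2s}/N\le1$. As in Step 1, it follows that
\[
\alpha^2V_0\le\max\{u^{-2s}/N,\ u^d/N^2,\ (uv)^d/N^3\}.
\]
We have $N\ge n\ge\eps^{-2}$. By \eqref{a2}, $N^2\ge\eps^{-2}U_2^d$ and $N^3\ge\eps^{-2}U_3^{2d}$. Comparison with \eqref{small} completes the proof. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{t1}.}
(i) Suppose first that $q\ne4s$, so that $c_0>0$. For every term, $1\le u_i/u_i^*\le D^{1/s}$. For a kept term, since $\eta\le s$,
\begin{equation}\label{finest}
u_1\le u_1^*\zeta_*\le U_2 .
\end{equation}
So only finitely many terms are kept. Since $\alpha_*^{-2}\ge(u_1^*)^{4s}\ge\zeta_*^{4s}$, the choice \eqref{tune} satisfies $1\le b\le n$. It also satisfies $mb\le2n\zeta_*^{-\eta}$.

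The quantities $V$ and $\alpha^2V_0$ are formed from $\bu$, $b$ and $N$ by a fixed number of products, powers, maxima and minima. Their logarithms are therefore Lipschitz functions of $(\log\bu,\log b)$, with a constant that does not depend on $N$. For a kept term, this point is within $C\eta\log\zeta_*$ of $(\log\bu^*,\log(n\eps^2/\alpha_*^2))$, where Lemma \ref{l2} applies. Hence
\[
V\le\zeta_*^{C\eta-c_0},\qquad\alpha^2V_0\le\eps^2\zeta_*^{C\eta-c_0}.
\]
Choose $\eta$ so small that $C\eta-c_0\le-\eta$. Lemma \ref{l1} then gives $\Var\,\hat\theta_\tau\le C\eps^2\zeta_*^{-\eta}$.

Put $\Omega=D\zeta_*^\eta$. A kept term has $\Omega\le\zeta_*^{2\eta}$. Its standard deviation is thus at most $C\eps\Omega^{-1/4}$, and its expected cost is at most $Cn\Omega^{-1/2}$. A discarded term has $\Omega\le D^2$, so $|\theta_\tau|\le C\eps/D\le C\eps\Omega^{-1/2}$.

We claim that $\sum_\tau\Omega^{-1/4}\le C$. Recall that $u_1^*\cdots u_\ell^*\le U_1$, and consider the three possible values of $\zeta_*$.
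\begin{itemize}
\item If $\zeta_*=u_1^*$, all $u_i^*$ lie in $[1,\zeta_*]$.
\item If $\zeta_*=U_2/u_1^*$, then $u_1^*=u_2^*=U_2/\zeta_*$ and the other coordinates lie in $[1,\zeta_*^2]$.
\item Otherwise $\ell\ge3$ and $\zeta_*=U_3/u_3^*$. The first three coordinates then lie in $[U_3/\zeta_*,U_3\zeta_*^{1/2}]$ and the others in $[1,\zeta_*^3]$.
\end{itemize}
So $\log\bu$ is within $C\log\Omega$ of the logarithm of one of the vectors \eqref{three}. The $u_i$ are powers of two, so at most $C(1+j)^\ell$ terms have $\Omega\le2^j$. This proves the claim. By Minkowski's inequality, $\E(\hat\theta-\theta)^2\le C\eps^2$, and the expected cost is at most $Cn$.

Apply this to $\ell=2,\ldots,J$ in \eqref{taylor}, conditionally on $\hat f$. The linear term has mean square error at most $C/n$. A histogram with $g$ bins per axis has pointwise bias at most $Cg^{-s'}$, and its random error has $L^{2J+2}$ norm at most $Cg^dn^{-1/2}$. For our choice of $g$ and $J$,
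\[
\sup_z\E|\hat f(z)-f(z)|^{2J+2}\le Cn^{-(J+1)s'/(s'+d)}\le C/n .
\]
Hence $\E(\hat H-H(f))^2\le C\eps^2$. The selection of units involves neither the functions $a_\ell$ nor any value of $Y$.

To obtain an $(n,N)$ design, run the procedure with $\lfloor n/\Gamma\rfloor$ and $\lfloor N/\Gamma\rfloor$ for a large constant $\Gamma$. This changes $\eps$ by a bounded factor and brings the expected cost below $n$. Form the pools from consecutive screened units, using independent Poisson counts. By Chebyshev's inequality, more than $N$ units are required with probability at most $C/N\le C\eps^2$. In that event, measure nothing and report $0$. Since $|H(f)|\le\log L$, this adds at most $C\eps^2$ to the mean square error. Bounded values of $n$ are covered by the estimator $0$.

If $q=4s$, then $\eta=0$ and the kept terms are those with $D=1$. Lemma \ref{l2} applies to them directly. At most $C(j+\log n)^\ell$ terms have $D\le2^j$, so the error and the cost increase by at most a power of $\log n$. Take $\Gamma$ to be a large multiple of that power.

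(ii) We use the notation of the procedure before rescaling. By \eqref{rate}, $U_2\le n^{2/(4s+q)}$, and this exponent is less than $1$. The pilot sample is fully measured, and each coordinate of $X$ has density at least $1/L$. With probability at least $1-CU_2e^{-cn/U_2}\ge1-C/n$, the pilot values therefore cut each of the $p$ axes into intervals of length at most $1/U_2$. If they do not, stop and report $0$.

If they do, the ranks place the $x$ of every other unit in a known box with sides at most $1/U_2$. Measure the units of every retained tuple that could be a chain, given these boxes. All chains are then measured, so every $W$ can be computed exactly. By \eqref{finest}, each such tuple is a loose chain, and Lemma \ref{l1}(ii) bounds the cost as before. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Lemma \ref{l3}.}
(i) The auxiliary values and the randomization have the same law for every $\xi$. Given these, each decision is a function of the earlier measurements. At any time, the likelihood of $\xi$ is therefore the product of $f_\xi$ over the measured units, and it factorizes over the cells.

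If $R$ currently contains $T$ measured units $z_1,\ldots,z_T$, the posterior mean of $\xi_R$ under $\mathbb P_\iota$, $\iota=0,1$, is
\[
\bar\xi_R^{\,\iota}=\frac{\int t\Lambda(t)\,{\rm d}\pi_\iota(t)}{\int\Lambda(t)\,{\rm d}\pi_\iota(t)},\qquad
\Lambda(t)=\prod_{i=1}^T\big(1+\delta t\psi_R(z_i)\big).
\]
We claim that
\begin{equation}\label{post}
|\bar\xi_R^{\,0}-\bar\xi_R^{\,1}|\le C(T\delta)^{\ell-1}{\bf 1}\{T\ge\ell-1\}.
\end{equation}
If $T\le\ell-2$, both integrands are polynomials of degree at most $\ell-1$, so the two means agree. If $T\ge\ell-1$ and $T\delta>1/4$, the bound is trivial. If $T\delta\le1/4$, then $3/4\le\Lambda\le2$ on $[-1,1]$, and the coefficient of $t^j$ in $\Lambda$ is at most $(T\delta)^j$ in absolute value. Because the moments match, the two numerators differ by at most $2\sum_{j\ge\ell-1}(T\delta)^j$, and so do the two denominators. This proves \eqref{post}.

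If the next unit has auxiliary value $x$, the conditional density of its $Y$ under $\mathbb P_\iota$ is $1+\delta\sum_R\bar\xi_R^{\,\iota}\psi_R(x,y)\ge3/4$. Bound the divergence between these two densities by their chi-square distance. By \eqref{post}, it is at most
\[
C\delta^{2\ell}u^{-q}\sum T^{2\ell-2}{\bf 1}\{T\ge\ell-1\},
\]
where $T$ runs over the current counts of the cells in the column of $x$. The new unit falls in each of these cells with conditional probability $u^{-q}$. So this bound is the conditional expectation of $C\delta^{2\ell}T^{2\ell-2}{\bf 1}\{T\ge\ell-1\}$, where $T$ is now the previous count of the cell that is hit. By the chain rule over the at most $N$ steps,
\[
KL(\mathbb P_0,\mathbb P_1)\le C\delta^{2\ell}\,\E_{\mathbb P_0}\sum_R\sum_{T=\ell-1}^{T_R-1}T^{2\ell-2}.
\]
The inner sum is at most $T_R^{2\ell-1}{\bf 1}\{T_R\ge\ell\}\le C\big\{\binom{T_R}{\ell}+\binom{T_R}{2\ell-1}\big\}$.

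(ii) A measurement that hits a cell with current count $T$ increases the running value of $\sum_R\binom{T_R}{j+1}$ by $\binom Tj$. The conditional mean of this increase is $u^{-q}\sum\binom Tj$, summed over the cells of the chosen column. Thus $M_{j+1}$ is the expected total of these conditional means. On every path, the current counts are at most the final counts, and each column is chosen at most $h$ times. The total is therefore at most $hu^{-q}\sum_R\binom{T_R}{j}$. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{t2}.}
Let
\[
G(t)=\int(1+t\psi)\log(1+t\psi)=\frac{t^2}{2}\int\psi^2-\frac{t^3}{6}\int\psi^3+O(t^4).
\]
Then $H(f_\xi)=-u^{-d}\sum_RG(\delta\xi_R)$.

{\em The term $n^{-1/2}$.} Compare the densities $1+t\psi$ at $t=c_1/2$ and at $t=c_1/2+c_2n^{-1/2}$, with $c_2$ small. Their entropies differ by at least $cc_2n^{-1/2}$, since $G'$ is positive and increasing for $t>0$. By the chain rule and the budget constraint, the divergence between the two laws of the observations is at most $Cc_2^2$. Le Cam's two-point argument gives ${\cal R}(n,N)\ge cn^{-1/2}$. From now on we may assume that $n$ is large, and ignore any term that does not exceed $n^{-1/2}$.

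{\em A reduction.} Let $\gamma$ be the distance between the two prior means of $H(f_\xi)$. For small $c_1$, the expansion of $G$ gives $\gamma\ge cu^{-\ell s}$. The prior standard deviations are at most $C\delta^2u^{-d/2}$. This is $o(\gamma)$ as $u\to\infty$, provided that $\ell=2$ or $d>2s$.

Suppose that the design can be interrupted, with probability at most $1/10$ under each $f_\xi$, so that the interrupted design has $KL(\mathbb P_0,\mathbb P_1)\le1/2$. We claim that for large $u$ every estimator has maximum root mean square error at least $\gamma/20$. If not, decide for the prior whose mean is nearer to $\hat H$, and decide arbitrarily after an interruption. By Chebyshev's inequality at distance $\gamma/4$, each error probability is at most $1/10+1/25+o(1)<1/4$. But by Pinsker's inequality their sum is at least $1/2$. This proves the claim. Below, $\Gamma$ is a sufficiently large constant.

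{\em The term $N^{-4s/(4s+d)}$.} We may assume $d>4s$. Take $\ell=2$ and $u=\lceil\Gamma N^{2/(4s+d)}\rceil$, so that $u^d\ge N$. The cells of the $N$ screened units are independent and uniform, so $M_j\le u^d(Nu^{-d})^j$. By Lemma \ref{l3}(i), the divergence is at most $CN^2u^{-4s-d}\le1/2$. The reduction gives the required bound.

{\em The term $n^{-4s/(4s+q)}$.} We may assume $q>4s$. Interrupt the design if it asks for more than $20n$ measurements. This has probability at most $1/20$. Take $\ell=2$, $h=20n$ and $u=\lceil\Gamma n^{2/(4s+q)}\rceil$, so that $hu^{-q}\le1$. Since $M_1\le n$, Lemma \ref{l3} bounds the divergence by $Cn^2u^{-4s-q}\le1/2$, and the reduction applies.

{\em The terms $\eps_\ell$, $\ell=2,3$.} Put $w=\eps_\ell^{-1/(\ell s)}$. As $\eps_\ell>n^{-1/2}$, equation \eqref{root} gives
\[
\kappa(w)^{\ell-1}=nw^{-2\ell s}>1,\qquad n^{1/(2\ell s+(\ell-1)q)}\le w\le n^{1/(2\ell s)}.
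\]
For $\ell=3$ we also have $n^{-1/2}<\eps_3\le n^{-9s/(6s+2d)}$. Hence $d>6s$, and the reduction is available.

Let $\chi=\log n$ and
\[
u=\lceil\Gamma w\chi^{1/q}\rceil,\qquad h=C_2\,\chi\,(1\vee Nw^{-p}).
\]
The number of screened units in a column is binomial, with mean at most $Nw^{-p}$. By Chernoff's bound, some column contains more than $h$ of them with probability at most
\begin{equation}\label{chern}
u^p\,(eNw^{-p}/h)^h .
\end{equation}
For a large constant $C_2$, which does not depend on $\Gamma$, this tends to zero as $n\to\infty$, uniformly in $N$. Interrupt the design at the outset if there is such a column. For $\Gamma^q\ge C_2$ we have $hu^{-q}\le1/\kappa(w)\le1$. Lemma \ref{l3} now gives
\[
M_\ell+M_{2\ell-1}\le2n\,\kappa(w)^{-(\ell-1)}=2w^{2\ell s},\qquad
KL(\mathbb P_0,\mathbb P_1)\le C\Gamma^{-2\ell s}\le1/2 .
\]
Hence ${\cal R}(n,N)\ge cu^{-\ell s}\ge c\,\eps_\ell\,\chi^{-\ell s/q}$, which completes (i).

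For (ii), put $\nu_\ell=p/(2\ell s+(\ell-1)q)$. The definition of $\eps_\ell$ shows that, for some $c_3>0$ depending on $\nu$ and all large $n$, we have $Nw^{-p}\le n^{-c_3}$ if $\nu<\nu_\ell$, and $Nw^{-p}\ge n^{c_3}$ if $\nu>\nu_\ell$. In either case \eqref{chern} tends to zero with $\chi=1$, for a constant $C_2$ depending on $\nu$. The same argument then gives ${\cal R}(n,N)\ge c_\nu\eps_\ell$. The last assertion follows from Theorem \ref{t1}. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{t3}.}
The term $n^{-1}$ follows from Theorem \ref{t2}, so assume $d>4s$. Under each $f_\xi$, the measured units are independent, and their probabilities of lying in a given cell add up to $nu^{-d}$. Hence $M_j\le u^d(nu^{-d})^j$. Take $\ell=2$ and $u=\lceil\Gamma n^{2/(4s+d)}\rceil$, so that $u^d\ge n$. Lemma \ref{l3}(i) bounds the divergence by $Cn^2u^{-4s-d}\le1/2$. The reduction in the preceding proof then shows that the maximum root mean square error is at least $cu^{-2s}$. \hfill$\Box$

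\section*{References}
\begin{enumerate}
\item Al-Saleh, M.F. and Al-Omari, A.I. (2002). Multistage ranked set sampling. {\em Journal of Statistical Planning and Inference}, {\bf 102}, 273--286.
\item Amini, M. and Mahdizadeh, M. (2015). Nonparametric estimation of the entropy using a ranked set sample. arXiv:1501.06117.
\item Balcan, M.-F., Blais, E., Blum, A. and Yang, L. (2012). Active property testing. {\em Proceedings of the 53rd IEEE Symposium on Foundations of Computer Science}, 21--30.
\item Berrett, T.B., Samworth, R.J. and Yuan, M. (2019). Efficient multivariate entropy estimation via $k$-nearest neighbour distances. {\em Annals of Statistics}, {\bf 47}, 288--318.
\item Bickel, P.J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. {\em Sankhy\=a A}, {\bf 50}, 381--393.
\item Birg\'e, L. and Massart, P. (1995). Estimation of integral functionals of a density. {\em Annals of Statistics}, {\bf 23}, 11--29.
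\item Blom, G. (1976). Some properties of incomplete U-statistics. {\em Biometrika}, {\bf 63}, 573--580.
\item Giles, M.B. (2008). Multilevel Monte Carlo path simulation. {\em Operations Research}, {\bf 56}, 607--617.
\item Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. {\em Annals of Statistics}, {\bf 48}, 3228--3250.
\item Joe, H. (1989). Estimation of entropy and other functionals of a multivariate density. {\em Annals of the Institute of Statistical Mathematics}, {\bf 41}, 683--697.
\item Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. {\em Annals of Statistics}, {\bf 24}, 485--507.
\item Laurent, B. (1996). Efficient estimation of integral functionals of a density. {\em Annals of Statistics}, {\bf 24}, 659--681.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. {\em Probability Theory and Related Fields}, {\bf 113}, 221--253.
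\item McIntyre, G.A. (1952). A method for unbiased selective sampling, using ranked sets. {\em Australian Journal of Agricultural Research}, {\bf 3}, 385--390.
\item Neyman, J. (1938). Contribution to the theory of sampling human populations. {\em Journal of the American Statistical Association}, {\bf 33}, 101--116.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. {\em IMS Collections}, {\bf 2}, 335--421.
\item Stokes, S.L. (1977). Ranked set sampling with concomitant variables. {\em Communications in Statistics -- Theory and Methods}, {\bf 6}, 1207--1211.
\item Tao, R., Zeng, D. and Lin, D.-Y. (2020). Optimal designs of two-phase studies. {\em Journal of the American Statistical Association}, {\bf 115}, 1946--1959.
\end{enumerate}
\end{document}
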